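\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\pd}{p_\delta}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{On the Sharp Effect of Instability on Least-Squares Learning of Continuous-Time Linear Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study least-squares identification of a continuous-time stochastic linear system from one trajectory driven by a white-noise input. For every open-loop matrix, we bound the error by two terms with universal constants. The first is the minimax rate, free of logarithms of time and of Jordan block sizes. Apart from a transient, the second is the noise-to-signal power ratio times the sum of the positive real parts of the eigenvalues, capped at the norm of the matrix. Both terms have matching lower bounds. We also give a closed-form correction of least squares that removes the second term. Its normalized error is exactly Gaussian for every system and every trajectory length. The analysis combines an orthogonal splitting of the disturbance with self-normalized martingales that run forward and backward in time.
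\end{abstract}

\section{Introduction}

Linear stochastic differential equations describe many controlled processes in engineering, biology, and finance. Their dynamics usually have to be estimated before a controller can be designed, and often only one experiment is available. The experimenter may not know in advance whether the system is stable. It is therefore important to know how much accuracy instability can cost, and how strong an input makes up for it.

In discrete time, least squares has been analyzed extensively. For strictly stable systems, optimal rates are known once the trajectory exceeds a length that depends on how stable the system is \cite{jedra,zhou}. The bounds of \cite{simchowitz,sarkar} allow marginal stability, at the price of logarithmic factors and a dependence on the Jordan structure. Explosive systems are covered under a regularity condition \cite{faradonbeh,sarkar}. Without it, least squares can be inconsistent \cite{nielsen,phillips}, and \cite{phillips} gives an instrumental-variable remedy with asymptotic guarantees. Instruments also yield finite-sample confidence regions \cite{szentpeteri}, as well as error bounds for unstable plants under stabilizing feedback \cite{tawaha}.

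In continuous time, Basak and Lee \cite{basak} prove consistency when the explosive eigenvalues are distinct, and \cite{numerical} studies identification for stabilization numerically. The closest work is that of Sadeghi Hafshejani and Shirani Faradonbeh \cite{source}, whose model, input, and estimator we adopt. They bound the error for every open-loop matrix. The table compares the orders of the squared error for long trajectories. Here $p$ is the dimension, $T$ the trajectory length, $\kappa$ the input magnitude, and $\delta$ the failure probability. Other system parameters are suppressed.
\begin{center}
\renewcommand{\arraystretch}{2}
\begin{tabular}{l|c|c}
 & \cite[Theorem 1]{source} & Theorem \ref{thm:ls} (same estimator)\\ \hline
Stable & $\dfrac{p\log(T/\delta)}{\kappa^2T}$ & $\dfrac{p+\log(1/\delta)}{\kappa^2T}$\\
Marginally stable & $\dfrac{p^2\log(T/\delta)}{\kappa^2T}$ & $\dfrac{p+\log(1/\delta)}{\kappa^2T}$\\
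Unstable & $\dfrac{p\log(1/\delta)}{\kappa^2T}+\dfrac{p}{\kappa^2}$ & $\dfrac{p+\log(1/\delta)}{\kappa^2T}+\dfrac{1}{\kappa^4}$
\end{tabular}
\end{center}

We obtain the three entries from one inequality, and show that none of them can be improved. The required trajectory length is polynomial in $p$. It involves neither a stability margin nor the conditioning of an eigenbasis. We then correct least squares, using the recorded input, so that the non-vanishing term disappears and the error has a known finite-sample distribution. Finally, we show that instability has a cost for every estimator: in the worst case, the disturbance no longer counts as excitation.

The main technical obstacle is the log-determinant in self-normalized martingale bounds. It can be of order $p^2\log T$ under marginal stability, and grows linearly in $T$ under instability. In the usual analysis it multiplies the leading term of the squared error.

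Three devices address this. First, we split the disturbance into a part independent of the whole state path and a part that is small when the input is strong. Gaussian splittings of this kind are used in post-selection inference \cite{rasines}. Second, we compare the inverse sample covariance with a deterministic matrix through a forward and a backward martingale, following the idea of Lyons and Zheng \cite{lyons}. Reverse martingales also appear in the asymptotic theory of \cite{phillips}. Reversing time under a possibly infinite measure covers all spectra at once, and moves the log-determinant into a second-order term. Third, we use the fact that the boundary values of a trajectory affect its Fourier coefficients only through a rational transient \cite{pintelon}. This gives bounds that do not depend on how large the state becomes.

Section \ref{sec:problem} states the problem and Section \ref{sec:design} defines the estimators. The results are in Section \ref{sec:main}, and Section \ref{sec:proof} derives the upper bounds from three lemmas. Section \ref{sec:example} works out an example. The appendices contain the remaining proofs.

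\paragraph*{Notation and Terminology}
We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $M^*$ for the conjugate transpose. A matrix is stable, marginally stable, or unstable when the largest real part of its eigenvalues is negative, zero, or positive. Throughout, $0<\delta\le1/8$ and
\[
\pd=p+\log(1/\delta).
\]
The letter $K$ denotes a universal constant that may change between occurrences. A statement holds \emph{with high probability} if, for any prescribed constant $K'$, it holds with probability at least $1-\delta/K'$ once its constants $K$ are large enough. Thus a bounded number of such statements hold together with probability at least $1-\delta$.

\section{Problem Formulation}\label{sec:problem}

The state $X_t\in\R^p$ starts from a deterministic $X_0$ and obeys
\begin{equation}\label{eq:model}
dX_t=(AX_t+BU_t)\,dt+C\,d\WW_t ,
\end{equation}
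where $\WW$ is an unobserved standard Wiener process. The matrix $B$ is known, while $A$ and $C$ are not. We estimate $A$ from the state and the input on $[0,T]$, under the assumption made in \cite{source}.

\begin{assumption}\label{as:B}
The number $c=\lambda_{\min}(BB^\top)$ is positive.
\end{assumption}

Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $A$, with multiplicity. We measure instability by
\[
h=\sum_{k=1}^p\max\{\Re\lambda_k,0\},
\]
which vanishes exactly when $A$ is stable or marginally stable.

\section{Design of Exogenous Input and Estimators}\label{sec:design}

\subsection{Exogenous Input}
As in \cite{source}, we apply $U_t\,dt=\kappa\,d\UU_t$, where $\kappa>0$ and $\UU$ is a recorded standard Wiener process independent of $\WW$. Put
\[
D=CC^\top,\qquad \Sigma=\kappa^2BB^\top+D,\qquad N_t=\Sigma^{-1/2}(\kappa B\UU_t+C\WW_t).
\]
Then $N$ is a standard Wiener process, and \eqref{eq:model} becomes
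\begin{equation}\label{eq:ou}
dX_t=AX_t\,dt+\Sigma^{1/2}dN_t .
\end{equation}
In particular, $X$ is a function of $N$. We use the parameters
\[
\gamma=\lambda_{\min}(\Sigma),\qquad \chi=\frac{\|\Sigma\|}{\gamma},\qquad
\nu=\frac{\|C\|^2}{\gamma},\qquad \nu_0=\frac{\|C\|^2}{c\kappa^2}.
\]
The ratio $\nu$ compares the noise with the total excitation, while $\nu_0$ compares it with the input alone. Clearly $\nu\le\nu_0$.

\subsection{Least Squares Estimator}
With $V_T=\int_0^TX_tX_t^\top dt$, the estimator of \cite{source} is
\begin{equation}\label{eq:ls}
\widehat A_T=\Big[\int_0^T(dX_t-\kappa B\,d\UU_t)X_t^\top\Big]V_T^{-1}
=A+\Big[\int_0^TC\,d\WW_t\,X_t^\top\Big]V_T^{-1}.
\end{equation}
By Lemma \ref{lem:min} below, $V_T$ is almost surely invertible for all $T>0$.

\subsection{Corrected Estimator}
The disturbance in \eqref{eq:ls} is correlated with later states. So is the input, which is observed and can be used to cancel this correlation. We define
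\begin{equation}\label{eq:corrected}
\widetilde A_T=\widehat A_T-\kappa^{-1}D(BB^\top)^{-1}B\Big[\int_0^Td\UU_t\,X_t^\top\Big]V_T^{-1}.
\end{equation}
No knowledge of $C$ is needed, because $TD$ is the quadratic variation of the observed process $X-\kappa B\UU$.

\section{Main Results}\label{sec:main}

The first result concerns least squares and places no condition on the spectrum.

\begin{theorem}\label{thm:ls}
Let $a\ge\|A\|$ and $aT\ge\chi\pd$, and put
\[
H_0=p^2\log(aT)+\log(1/\delta)+a\|X_0\|^2/\gamma .
\]
With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\|\widehat A_T-A\|\le K\sqrt{\frac{\nu a\,\pd}{T}}+K\nu\min\Big\{a,\ h+\frac{H_0}{T}\Big\}.
\end{equation}
In particular, if $A$ is stable or marginally stable and also $aT\ge\nu H_0^2/\pd$, then on the same event
\begin{equation}\label{eq:marginal}
\|\widehat A_T-A\|^2\le K\,\frac{a\|C\|^2\big(p+\log(1/\delta)\big)}{c\,T\kappa^2}.
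\end{equation}
\end{theorem}

Since $a$ may be enlarged, \eqref{eq:main} covers every $T>0$. For $X_0=0$, fixed $\delta$, and bounded $\nu$ and $\chi$, the bound \eqref{eq:marginal} holds once $aT$ exceeds a multiple of $p^3\log^2(aT)$.

For unstable systems, the part of \eqref{eq:main} that does not decay is at most $Ka\|C\|^2/(c\kappa^2)$, with no factor of dimension. Hence $\kappa=T^{1/4}$ gives an error of order $T^{-1/2}$, whereas \cite{source} requires $\kappa=T^{1/2}$. The proof uses Assumption \ref{as:B} only through $\gamma>0$.

The leading term has a version adapted to the individual system. Let the rows of $L$ be an orthonormal basis of the invariant subspace of $A^\top$ that belongs to the eigenvalues with negative real part. Then $LA=A_sL$ for a stable matrix $A_s$. Define
\begin{equation}\label{eq:P}
\Gamma_s=\int_0^\infty e^{A_st}L\Sigma L^\top e^{A_s^\top t}dt,\qquad P=L^\top\Gamma_s^{-1}L,
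\end{equation}
with $P=0$ if there are no such eigenvalues.

\begin{remark}\label{rem:instance}
In the first term of \eqref{eq:main}, $a$ can be replaced by $a_*=\gamma\|P\|+h+H_0/T$. For stable $A$, the matrix $P$ is the inverse of the stationary covariance. If all eigenvalues lie on the imaginary axis, then $P=0$ and the error is $\mathcal O(\log T/T)$.
\end{remark}

The correction \eqref{eq:corrected} removes the second term of \eqref{eq:main}. It also makes the error distribution that of a regression with fixed design.

\begin{theorem}\label{thm:exact}
For every $A$, $X_0$, and $T>0$, the matrix $(\widetilde A_T-A)V_T^{1/2}$ is independent of the state path. Its columns are independent centered Gaussian vectors with covariance
\[
\Psi=D+\kappa^{-2}D(BB^\top)^{-1}D .
\]
This remains true if $T$ is a positive finite random time determined by the state path. If $T$ is deterministic, $a\ge\|A\|$, and $aT\ge\pd$, then with probability at least $1-\delta$,
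\begin{equation}\label{eq:exactbound}
\|\widetilde A_T-A\|\le K\sqrt{\frac{(1+\nu_0)\,\nu a\,\pd}{T}} .
\end{equation}
\end{theorem}

When $D$ is invertible, $\|\Psi^{-1/2}(\widetilde A_T-A)V_T^{1/2}\|_F^2$ is therefore chi-squared with $p^2$ degrees of freedom. The resulting confidence ellipsoids have exact coverage, even if the experiment is stopped because the state has become too large.

For the lower bounds, let $\mathcal A_\theta$ be the set of symmetric matrices with eigenvalue $\theta>0$ of multiplicity two and eigenvalue $-\theta$ of multiplicity $p-2$. These matrices have norm $\theta$ and $h=2\theta$.

\begin{theorem}\label{thm:lower}
Let $p\ge4$, $B=\sqrt c\,I$, $C=\sigma I$ with $\sigma>0$, $X_0=0$, and $aT\ge\pd$.
\begin{enumerate}
\item[(i)] For every estimator there is a stable $A$ with $\|A\|\le a$ for which, with probability at least $\delta$, the error is at least $K^{-1}\sqrt{\nu a\pd/T}$.
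\item[(ii)] For every estimator there is $A\in\mathcal A_a$ for which, with probability at least $\delta$, the error is at least $K^{-1}\min\{a,\sqrt{\nu_0a\pd/T}\}$.
\item[(iii)] For every $\theta>0$ there is $A\in\mathcal A_\theta$ with $\PP(\|\widehat A_T-A\|\ge\nu\theta)\ge1/4$.
\end{enumerate}
\end{theorem}

Consider the setting of Theorem \ref{thm:lower} with $aT\ge\nu H_0^2/\pd$. Parts (i) and (iii), with $\theta=\min\{a,\bar h/2\}$, match Theorem \ref{thm:ls}. So, up to universal constants, the worst-case error of least squares over $\{\|A\|\le a,\ h\le\bar h\}$ is
\[
\sqrt{\nu a\pd/T}+\nu\min\{a,\bar h\}.
\]
In particular, $\kappa$ of order $T^{1/4}$ is also necessary for least squares to guarantee an error of order $T^{-1/2}$ on unstable systems.

In the same setting $(1+\nu_0)\nu=\nu_0$. By part (ii), the bound \eqref{eq:exactbound} is minimax over $\{\|A\|\le a\}$ at every signal-to-noise ratio, whenever it is below the trivial bound $a$. Allowing instability thus changes the minimax rate by replacing the excitation $c\kappa^2+\sigma^2$ with $c\kappa^2$.

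\section{Proofs of the Theorems and Auxiliary Lemmas}\label{sec:proof}

We state three lemmas, proved in the appendices, and deduce Theorems \ref{thm:ls} and \ref{thm:exact}. Write
\[
V=V_T,\qquad S=\int_0^TdN_t\,X_t^\top,\qquad H=hT+H_0 .
\]
The first lemma is a version of \cite[Lemma 3]{source} with a universal constant and an explicit trajectory length.

\begin{lemma}\label{lem:min}
If $a\ge\|A\|$ and $aT\ge\pd$, then with high probability $\lambda_{\min}(V)\ge\gamma T/(Ka)$.
\end{lemma}

The second compares $TV^{-1}$ with the deterministic matrix $P$. It applies even when $V$ itself does not concentrate.

\begin{lemma}\label{lem:reverse}
Under the hypotheses of Theorem \ref{thm:ls}, $\|P\|\le2a/\gamma$, and with high probability
\[
\|SV^{-1/2}\|\le K\sqrt H,\qquad \|(TI-PV)V^{-1/2}\|\le K\sqrt{H/\gamma}.
\]
\end{lemma}

The third is the better bound when the system has many unstable modes.

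\begin{lemma}\label{lem:cap}
Under the hypotheses of Theorem \ref{thm:ls}, with high probability $\|\Sigma^{-1/2}SV^{-1}\|\le Ka/\gamma$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:ls}}
The Wiener process $Z=C\WW-D\Sigma^{-1/2}N$ is uncorrelated with $N$, hence independent of $X$. Its covariance per unit time is $D-D\Sigma^{-1}D\preceq D$. By \eqref{eq:ls},
\begin{equation}\label{eq:split}
\widehat A_T-A=\Big[\int_0^TdZ_t\,X_t^\top\Big]V^{-1}+D\Sigma^{-1/2}SV^{-1}.
\end{equation}
Given $X$, the coordinates of $t\mapsto V^{-1/2}X_t$ are fixed orthonormal functions. Hence $[\int dZ\,X^\top]V^{-1/2}$ has independent centered Gaussian columns with the covariance of $Z_1$. By the Gaussian matrix bound \eqref{eq:wishart}, the first term of \eqref{eq:split} has norm at most
\begin{equation}\label{eq:gausspart}
K\|C\|\sqrt{\pd\|V^{-1}\|}
\end{equation}
with high probability. If $H>aT$, then \eqref{eq:main} follows from \eqref{eq:gausspart} and Lemmas \ref{lem:min} and \ref{lem:cap}. Remark \ref{rem:instance} follows too, since $a_*\ge a$.

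Suppose now that $H\le aT$, so that $a_*\le3a$. Put $R=V^{-1/2}(TI-VP)$. Lemma \ref{lem:reverse} gives $\|R\|^2\le KH/\gamma$, and by definition
\begin{equation}\label{eq:R}
TV^{-1}=P+V^{-1/2}R,\qquad V^{1/2}P=TV^{-1/2}-R .
\end{equation}
Since $\|V^{-1/2}R\|\le\frac T2\|V^{-1}\|+\frac1{2T}\|R\|^2$, these identities give in turn
\begin{equation}\label{eq:Vinv}
T\|V^{-1}\|\le2\|P\|+\frac{\|R\|^2}{T}\le\frac{Ka_*}{\gamma},\qquad
\|V^{1/2}P\|^2\le\frac{Ka_*T}{\gamma}.
\end{equation}
For fixed unit vectors $u,v$, the variable $u^\top SPv$ is the terminal value of a continuous martingale with quadratic variation $\|V^{1/2}Pv\|^2$. Therefore
\[
\PP\big(u^\top SPv\ge x,\ \|V^{1/2}P\|^2\le y\big)\le e^{-x^2/(2y)}\qquad(x,y>0).
\]
A union bound over two $1/4$-nets, each of at most $9^p$ points, shows that $\|SP\|\le K\sqrt{\pd a_*T/\gamma}$ with high probability.

The norm of $D\Sigma^{-1/2}$ is at most $\|C\|^2/\sqrt\gamma$. It is also at most $\|C\|$, because $D\Sigma^{-1}D\preceq D$. The first identity in \eqref{eq:R} now yields
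\[
\|D\Sigma^{-1/2}SV^{-1}\|
\le\frac{\|C\|\,\|SP\|}{T}+\frac{\|C\|^2\,\|SV^{-1/2}\|\,\|R\|}{\sqrt\gamma\,T}
\le K\sqrt{\frac{\nu a_*\pd}{T}}+\frac{K\nu H}{T}.
\]
Together with \eqref{eq:split}, \eqref{eq:gausspart}, and \eqref{eq:Vinv}, this proves \eqref{eq:main} and Remark \ref{rem:instance}. If $h=0$ and $aT\ge\nu H_0^2/\pd$, the first term of \eqref{eq:main} dominates, and $\nu\le\nu_0$ gives \eqref{eq:marginal}. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:exact}}
Let $\widetilde Z=C\WW-\kappa^{-1}D(BB^\top)^{-1}B\UU$. By \eqref{eq:ls} and \eqref{eq:corrected},
\[
(\widetilde A_T-A)V^{1/2}=\int_0^Td\widetilde Z_t\,X_t^\top\;V^{-1/2}.
\]
Per unit time, $\widetilde Z$ has covariance $\Psi$, and its covariance with $\kappa B\UU+C\WW$ is $D-D=0$. Hence $\widetilde Z$ is independent of the entire state path. Condition on this path, which also fixes $T$ when it is random. The right side then consists of Wiener integrals of $p$ orthonormal functions, so it has the stated law, which does not depend on the path. Finally, $\|\Psi\|\le(1+\nu_0)\|C\|^2$, so \eqref{eq:exactbound} follows from \eqref{eq:wishart} and Lemma \ref{lem:min}. \hfill$\blacksquare$

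\section{Illustration}\label{sec:example}

We evaluate the quantities above for the reactor model simulated in \cite{source}:
\[
A=\begin{bmatrix}-1&0&-z\\2&-2&0\\0&3&-3\end{bmatrix},\qquad B=C=\tfrac15I .
\]
Here $\chi=1$ and $\nu=1/(1+\kappa^2)$. The characteristic polynomial is $(s+1)(s+2)(s+3)+6z$. For $0\le z\le10$ we have $h=0$, so \eqref{eq:marginal} holds uniformly up to and including the stability boundary $z=10$.

For $z=15$ and $\kappa=5$ we have $h\approx0.56$ and $\nu h\approx0.02$. The correction gives $\Psi=1.04\,D$, so exact inference costs a four percent increase in noise variance. This particular matrix has distinct eigenvalues, and least squares need not exhibit the worst-case term $\nu h$ on it. The matrices that attain this term in Theorem \ref{thm:lower} have a repeated unstable eigenvalue.

\section{Conclusion and Future Work}

We determined the worst-case error of least squares in terms of the dimension, the trajectory length, the signal-to-noise ratio, and the degree of instability. We also showed that a linear correction based on the recorded input removes the non-vanishing error and gives exact finite-sample inference.

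We do not claim that the transient $H_0/T$ is sharp, so the shortest trajectory for which \eqref{eq:marginal} holds remains to be found. It would also be useful to know how much of Theorem \ref{thm:exact} survives when the input is piecewise constant and the state is sampled.

\section{Appendices}

\subsection{Organization of the Appendices}
Appendix \ref{app:tools} collects standard inequalities and the Fourier form of the dynamics. Appendices \ref{app:min}, \ref{app:reverse}, and \ref{app:cap} prove the three lemmas, and Appendix \ref{app:lower} proves Theorem \ref{thm:lower}.

\subsection{Complementary Notation and Facts}\label{app:tools}

\subsubsection{Gaussian matrices}
Let $(\alpha_j,\beta_j)$ be independent pairs of centered real or complex Gaussian $p$-vectors, each with covariance at most $I$. The two vectors of a pair may be dependent. For deterministic weights $w\in\ell^2$, Bernstein's inequality and a net argument \cite[Theorem 2.8.2 and Section 4.4]{vershynin} give, with high probability,
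\begin{equation}\label{eq:bernstein}
\Big\|\sum_jw_j(\alpha_j\beta_j^*-\E\alpha_j\beta_j^*)\Big\|\le K\big(\sqrt{\pd}\,\|w\|_2+\pd\|w\|_\infty\big).
\end{equation}
In particular, a $p\times n$ standard Gaussian matrix $\Xi$ satisfies, with high probability,
\begin{equation}\label{eq:wishart}
\|\Xi\Xi^*-nI\|\le K(\sqrt{n\pd}+\pd).
\end{equation}

\subsubsection{Self-normalized martingales}
For any drift matrix, initial state, and horizon in \eqref{eq:ou}, and any $v_0>0$, with probability at least $1-\epsilon$,
\begin{equation}\label{eq:selfnorm}
\|S(V+v_0I)^{-1/2}\|^2\le8\log\frac{12^p\det(I+V/v_0)^{1/2}}{\epsilon}.
\end{equation}
This is \cite[Lemma 1]{source} for the Wiener process $N$. It is the continuous-time form of the mixture bound of \cite{abbasi}, and uses only that $X$ is continuous and adapted.

\subsubsection{Fourier coefficients}
For integers $j$, put $\omega_j=2\pi j/T$ and
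\[
x_j=\frac1{\sqrt T}\int_0^Te^{-\ii\omega_jt}X_t\,dt,\qquad
g_j=\frac1{\sqrt T}\int_0^Te^{-\ii\omega_jt}dN_t,\qquad
\zeta=\frac{X_T-X_0}{\sqrt T}.
\]
The vectors $g_j$, $j\ge1$, are independent standard complex Gaussians, and $g_{-j}=\overline{g_j}$. For real $v$, Parseval's identity gives $\|v\|_V^2:=v^\top Vv=\sum_j|v^\top x_j|^2$.

For $|j|>aT$, the resolvent $G_j=(\ii\omega_jI-A)^{-1}$ exists and $\|G_j\|\le T/|j|$. Integration by parts in \eqref{eq:ou} gives
\begin{equation}\label{eq:fourier}
x_j=x_j^\circ-G_j\zeta,\qquad x_j^\circ=G_j\Sigma^{1/2}g_j .
\end{equation}
For a set $J$ of integers larger than $aT$, define
\[
\mathcal E_J=\Big\{\Big(\frac{f(\omega_j)}{\det(\ii\omega_jI-A)}\Big)_{j\in J}:\ f\text{ a complex polynomial of degree less than }p\Big\}\subset\ell^2(J).
\]
This space is deterministic and has dimension at most $p$. By Cramer's rule, it contains $(v^\top G_j\zeta)_{j\in J}$ for all $v$ and all values of $\zeta$.

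\subsection{Proof of Lemma \ref{lem:min}}\label{app:min}
Let $n=\lceil K_0aT\rceil$ for a large constant $K_0$, and let $J=\{n+1,\dots,2n\}$. For $j\in J$ we have $\|\ii\omega_jI-A\|\le14n/T$. So the independent vectors $x_j^\circ$ have covariance at least $\rho^2I$, where $\rho^2=\gamma T^2/(14n)^2$. On an enlarged probability space, write $x_j^\circ=\rho\alpha_j+\beta_j$, where the $\alpha_j$ are independent standard complex Gaussians, independent of all the $\beta_j$.

Let $\mathcal H\subset\mathbb C^J$ be the orthogonal complement of the span of $\mathcal E_J$ and the $p$ coordinate sequences of $(\beta_j)_{j\in J}$. It is independent of the $\alpha_j$ and has dimension at least $n-2p$. By \eqref{eq:fourier}, the sequences $(v^\top x_j)_j$ and $\rho(v^\top\alpha_j)_j$ have the same projection onto $\mathcal H$.

Condition on $\mathcal H$ and apply \eqref{eq:wishart} in an orthonormal basis of it. Since $n\ge K_0\pd$, with high probability every real unit vector $v$ satisfies
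\[
v^\top Vv\ge\rho^2n/2\ge\gamma T/(Ka).
\]
Taking $a$ large and $\delta$ small shows that $V_T$ is almost surely invertible for each $T>0$. By monotonicity, this holds for all $T>0$ simultaneously. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:reverse}}\label{app:reverse}
The matrix $\Gamma_s$ in \eqref{eq:P} solves $A_s\Gamma_s+\Gamma_sA_s^\top+L\Sigma L^\top=0$. Multiply this equation by $L^\top\Gamma_s^{-1}$ on the left and by its transpose on the right. Separately, take its trace against $\Gamma_s^{-1}$. We obtain
\begin{equation}\label{eq:riccati}
A^\top P+PA+P\Sigma P=0,\qquad \tr(\Sigma P)=-2\tr A_s=2h-2\tr A .
\end{equation}
In particular $\tr(\Sigma P)\le2pa$. Evaluating the first equation at a top eigenvector of $P$ gives $\gamma\|P\|^2\le2a\|P\|$, so $\|P\|\le2a/\gamma$.

The remaining claims rest on two propositions. The first bounds the growth of volumes.

\begin{proposition}\label{prop:growth}
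There is a deterministic ellipsoid $\mathcal B$ with $(a/\gamma)^{p/2}\vol(\mathcal B)\le e^{KH}$ such that, with high probability,
\[
X_T\in\mathcal B\qquad\text{and}\qquad\log\det\Big(I+\frac{aV}{\gamma T}\Big)\le KH .
\]
\end{proposition}

\subsubsection{Proof of Proposition \ref{prop:growth}}
Choose a unitary $Q$ such that $Q^*AQ$ is upper triangular, with diagonal ordered so that $\Re\lambda_1\ge\dots\ge\Re\lambda_p$. Its trailing block $A_k$, on the indices $k,\dots,p$, has a strictly upper triangular part of norm at most $2a$. The Schur-form bound of \cite{vanloan} gives
\[
\|e^{A_kt}\|\le e^{t\Re\lambda_k}\sum_{l<p}\frac{(2at)^l}{l!}\le e^{t\Re\lambda_k}(1+2at)^p .
\]
The coordinates $k,\dots,p$ of $y(t)=Q^*X_t$ evolve with drift matrix $A_k$. Hence, for $t\le T$,
\[
\E|y_k(t)|^2\le b_k:=e^{2T\max\{\Re\lambda_k,0\}}(1+2aT)^{2p}\big(\|X_0\|^2+T\|\Sigma\|\big).
\]
Note that $ab_k/\gamma\ge1$. Since $\chi\pd\le aT$, we have $p\log(x+\chi aT)\le2p\log(aT)+x$ for all $x\ge0$. Taking $x=a\|X_0\|^2/\gamma$ gives
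\begin{equation}\label{eq:sumlog}
\sum_{k=1}^p\log(\pd\,ab_k/\gamma)\le KH .
\end{equation}

As $y_k(t)$ is Gaussian, $\E\exp\{|y_k(t)|^2/(Kb_k)\}\le2$. By Jensen's inequality, the time average of $|y_k|^2$ satisfies the same bound. So with high probability $T^{-1}\int_0^T|y_k|^2dt\le K\pd b_k$ for all $k$. These averages are the diagonal entries of $Q^*VQ/T$. Hadamard's inequality and \eqref{eq:sumlog} prove the claim about $V$.

Similarly, $M=\E X_TX_T^\top$ has $\det M\le\prod_kb_k$. The Gaussian vector $M^{-1/2}X_T$ has mean of norm at most one and covariance at most $I$. Thus $X_T$ lies in $\mathcal B=\{x:x^\top M^{-1}x\le K\pd\}$ with high probability. The volume of $\mathcal B$ is at most $\prod_k(K\pd b_k)^{1/2}$, and \eqref{eq:sumlog} applies again. \hfill$\blacksquare$

For the second proposition, let $\mu(dx)=e^{-x^\top Px/2}dx$. This measure is infinite unless $A$ is stable. For a matrix $F$, let $\PP_F^\mu$ be the $\sigma$-finite law on $C([0,\ell];\R^p)$ of \eqref{eq:ou} with drift matrix $F$ and initial measure $\mu$.

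\begin{proposition}\label{prop:reversal}
Let $\bar A=-(A+\Sigma P)$. The image of $\PP_A^\mu$ under time reversal is $e^{-h\ell}\,\PP_{\bar A}^\mu$.
\end{proposition}

\subsubsection{Proof of Proposition \ref{prop:reversal}}
Let $\mathbb Q$ be the law of Brownian motion with covariance $\Sigma$, started from Lebesgue measure. It is invariant under time reversal. By Girsanov's theorem, written with the Stratonovich integral,
\[
\log\frac{d\PP_F^\mu}{d\mathbb Q}(X)=-\frac12X_0^\top PX_0+\int_0^\ell(\Sigma^{-1}FX_t)^\top\circ dX_t-\frac\ell2\tr F-\frac12\int_0^\ell X_t^\top F^\top\Sigma^{-1}FX_t\,dt .
\]
Evaluate this for $F=\bar A$ at the reversed path. The last term is the same as for $A$, since $\bar A^\top\Sigma^{-1}\bar A=A^\top\Sigma^{-1}A$ by \eqref{eq:riccati}. Stratonovich integrals change sign under reversal. Therefore the first two terms become
\[
-\frac12X_\ell^\top PX_\ell+\int_0^\ell\big((\Sigma^{-1}A+P)X_t\big)^\top\circ dX_t
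=-\frac12X_0^\top PX_0+\int_0^\ell(\Sigma^{-1}AX_t)^\top\circ dX_t .
\]
The result exceeds the log-density of $\PP_A^\mu$ at the original path by $\frac\ell2(\tr A-\tr\bar A)$. By \eqref{eq:riccati}, this equals $h\ell$. \hfill$\blacksquare$

\subsubsection{Proof of Lemma \ref{lem:reverse}}
Put $v_0=\gamma T/a$. By Lemma \ref{lem:min} and Proposition \ref{prop:growth}, with high probability
\begin{equation}\label{eq:good}
V+v_0I\preceq KV,\qquad\log\det(I+V/v_0)\le KH,\qquad X_T\in\mathcal B .
\end{equation}
Then \eqref{eq:selfnorm} gives $\|SV^{-1/2}\|\le K\sqrt H$. For the other bound, we split $[0,T]$ at $\tau=1/a<T$, because $X_\tau$ has a density while $X_0$ does not.

\emph{The initial segment.} Let $q=\int_0^\tau\|\Sigma^{1/2}PX_t\|^2dt$ and $m=\int_0^\tau X_t^\top P\Sigma^{1/2}dN_t$. It\^o's formula and \eqref{eq:riccati} give
\[
X_\tau^\top PX_\tau+q=X_0^\top PX_0+\tau\tr(\Sigma P)+2m .
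\]
The first two terms on the right total at most $2a\|X_0\|^2/\gamma+2p$. Since $\E e^{m/2-q/8}\le1$, with high probability $2m\le q/2+K\log(1/\delta)$. Hence
\begin{equation}\label{eq:initial}
X_\tau^\top PX_\tau+q\le KH .
\end{equation}
As $V_\tau\preceq V$, it follows that
\begin{equation}\label{eq:piece1}
\|(\tau I-PV_\tau)V^{-1/2}\|\le\tau\|V^{-1/2}\|+\|PV_\tau^{1/2}\|\le\frac{K}{\sqrt{\gamma aT}}+\sqrt{\frac q\gamma}\le K\sqrt{\frac H\gamma}.
\end{equation}

\emph{The remaining segment.} Let $\ell=T-\tau$, $V'=V-V_\tau$, and $\bar X_t=X_{T-t}$ for $0\le t\le\ell$. Define
\[
S'=\int_\tau^TdN_t\,X_t^\top,\qquad
\bar S=\Sigma^{-1/2}\int_0^\ell(d\bar X_t-\bar A\bar X_t\,dt)\bar X_t^\top ,
\]
where the second is an It\^o integral along the reversed path. It is well defined, since the law of $\bar X$ is absolutely continuous with respect to $\mathbb Q$. In terms of the Stratonovich integral $\Theta=\int_\tau^T(\circ\,dX_t)X_t^\top$,
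\[
\Sigma^{1/2}S'=\Theta-\tfrac\ell2\Sigma-AV',\qquad
\Sigma^{1/2}\bar S=-\Theta-\tfrac\ell2\Sigma+(A+\Sigma P)V' .
\]
Adding the two equations gives
\begin{equation}\label{eq:fb}
PV'-\ell I=\Sigma^{-1/2}(S'+\bar S).
\end{equation}
Since $V'\preceq V$, the bounds \eqref{eq:selfnorm} and \eqref{eq:good} give $\|S'V^{-1/2}\|\le K\sqrt H$ with high probability.

To treat $\bar S$, let $\mathcal F$ be the set of paths on $[0,\ell]$ that violate \eqref{eq:selfnorm} at level $\epsilon$ for the drift matrix $\bar A$. Under $\PP_{\bar A}^\mu$, the paths in $\mathcal F$ that start in $\mathcal B$ have measure at most $\epsilon\mu(\mathcal B)\le\epsilon\vol(\mathcal B)$.

The covariance of $X_\tau$ is at least $e^{-2}(\gamma/a)I$. So on the set $\{x^\top Px\le KH\}$, the density of $X_\tau$ with respect to $\mu$ is at most $(Ka/\gamma)^{p/2}e^{KH}$. The Markov property and Propositions \ref{prop:growth} and \ref{prop:reversal} now give
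\[
\PP\big(\bar X\in\mathcal F,\ X_T\in\mathcal B,\ X_\tau^\top PX_\tau\le KH\big)
\le(Ka/\gamma)^{p/2}e^{KH}\,\epsilon\vol(\mathcal B)\le e^{K_1H}\epsilon
\]
for a constant $K_1$. Choose $\epsilon=\delta e^{-K_1H}/K'$, so that $\log(1/\epsilon)\le KH$. By \eqref{eq:good} and \eqref{eq:initial}, with high probability $\bar X\notin\mathcal F$, and hence $\|\bar SV^{-1/2}\|\le K\sqrt H$. Substituting into \eqref{eq:fb} and adding \eqref{eq:piece1} completes the proof. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:cap}}\label{app:cap}
We use the expansion, of Ogawa type (see \cite{nualart}),
\begin{equation}\label{eq:ogawa}
S=-\frac T2\Sigma^{1/2}+\lim_{m\to\infty}\sum_{|j|\le m}g_jx_j^*\qquad\text{in mean square}.
\end{equation}
To verify it, insert $X_t=e^{At}X_0+\int_0^te^{A(t-s)}\Sigma^{1/2}dN_s$. Then $S$ is a sum of single and double Wiener--It\^o integrals with square-integrable kernels. By the product formula, the centered partial sum in \eqref{eq:ogawa} consists of the same integrals, with each kernel replaced by its $m$th Fourier sum in the variable $t$. It therefore converges to $S$. The mean of the partial sum is
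\[
\sum_{|j|\le m}\int_0^Te^{\ii\omega_jt}\Big(1-\frac tT\Big)\Sigma^{1/2}e^{A^\top t}dt ,
\]
which tends to $\frac T2\Sigma^{1/2}$ by Dirichlet's theorem. This proves \eqref{eq:ogawa}.

Let $n=\lceil aT\rceil\ge\chi\pd$. By \eqref{eq:fourier}, $S=S_1+S_2+2\Re S_3-2\Re S_4$, where
\begin{align*}
S_1&=\sum_{|j|\le n}g_jx_j^*, &
S_2&=\Sigma^{1/2}\Big(-\frac T2I+\sum_{j>n}(G_j+G_{-j})^*\Big),\\
S_3&=\sum_{j>n}\big(g_jx_j^{\circ*}-\E g_jx_j^{\circ*}\big), &
S_4&=\sum_{j>n}g_j(G_j\zeta)^* .
\end{align*}
The following bounds hold with high probability, simultaneously for all real $v$.

By \eqref{eq:wishart} and Parseval's identity, $\|S_1v\|\le K\sqrt n\,\|v\|_V$. Since $G_j+G_{-j}=-2AG_jG_{-j}$ has norm at most $2aT^2/j^2$, we have $\|\Sigma^{-1/2}S_2\|\le3T$. The covariance of $x_j^\circ$ is at most $\|\Sigma\|T^2j^{-2}I$, so two applications of \eqref{eq:bernstein} give
\[
\|S_3\|\le KT\sqrt{\|\Sigma\|\pd/n},\qquad
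\sum_{j>n}|v^\top x_j^\circ|^2\le K\|\Sigma\|T^2\|v\|^2/n .
\]

For $S_4$, let $J=\{j:j>n\}$. The sequence $(v^\top G_j\zeta)_{j\in J}=(v^\top x_j^\circ-v^\top x_j)_{j\in J}$ lies in $\mathcal E_J$. Pairing $(g_j)_{j\in J}$ with a fixed orthonormal basis of $\mathcal E_J$ produces a standard Gaussian matrix with at most $p$ columns. Hence
\[
\|S_4v\|\le K\sqrt{\pd}\,\Big(\|v\|_V+T\|v\|\sqrt{\|\Sigma\|/n}\Big).
\]
Using $\chi\pd\le n$, we conclude that
\[
\|\Sigma^{-1/2}Sv\|\le K\sqrt{aT/\gamma}\,\|v\|_V+KT\|v\| .
\]
Take $v=V^{-1}u$ with $\|u\|=1$. Lemma \ref{lem:min} bounds both $\|v\|_V^2$ and $\|v\|$ by $Ka/(\gamma T)$, which proves the claim. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Here $\Sigma=\gamma I$ with $\gamma=c\kappa^2+\sigma^2$. Let $e_1,\dots,e_p$ be the standard basis.

\subsubsection{A testing bound}
There is a finite set $\mathcal Z$ of unit vectors in the span of $e_4,\dots,e_p$, at mutual distances at least $1/2$, with the following property. If laws $(\PP_z)_{z\in\mathcal Z}$ have pairwise Kullback--Leibler divergences at most $\pd/63$, then every test for $z$ has average error probability at least $\delta$.

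This follows from standard inequalities \cite[Chapter 2]{tsybakov}, since $\pd/63\le\max\{p/60,\frac13\log(1/\delta)\}$. If the second entry is the maximum, take $\mathcal Z=\{\pm e_4\}$. The Bretagnolle--Huber inequality gives an average error of at least $\delta^{1/3}/4\ge\delta$. Otherwise $p>41$, and the Varshamov--Gilbert bound supplies $|\mathcal Z|\ge2^{(p-3)/8}$ normalized sign vectors. Fano's inequality then gives an average error of at least $1-(p/60+\log2)/\log|\mathcal Z|\ge1/4$.

\subsubsection{Proof of (i)}
Let $A_z=-\frac a2I+\epsilon ze_1^\top$, with $\epsilon^2=\nu a\pd/(126T)\le a^2/4$. These matrices are stable, have norm at most $a$, and are $\epsilon/2$-separated. Under each of them, $e_1^\top X_t$ is centered with variance at most $\gamma/a$. By Girsanov's theorem, the laws of $(X,\UU)$ have pairwise divergences at most
\[
\frac{4\epsilon^2}{2\sigma^2}\cdot\frac{T\gamma}{a}=\frac{\pd}{63}.
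\]
An error below $\epsilon/4$ identifies $z$, so the testing bound proves (i).

\subsubsection{Proof of (ii)}
We use the classical fact that Ornstein--Uhlenbeck bridges do not depend on the sign of the drift (see \cite{barczy}). For $A\in\mathcal A_\theta$, write
\begin{equation}\label{eq:bridge}
X_t=\frac{\sinh\theta t}{\sinh\theta T}\,X_T+\xi_t .
\end{equation}
In an orthonormal eigenbasis of $A$, the coordinates of $X$ are independent, with covariance functions $\gamma e^{\pm\theta t}\sinh(\theta s)/\theta$ for $s\le t$. It follows that $\xi$ is independent of $X_T$, and that for either sign
\[
\E\,\xi_s\xi_t^\top=\frac{\gamma\sinh(\theta s)\sinh(\theta(T-t))}{\theta\sinh\theta T}\,I\qquad(s\le t).
\]
So the law of $\xi$ is the same for all $A\in\mathcal A_\theta$, and $\E\xi_t\xi_t^\top\preceq\frac{\gamma}{2\theta}I$.

Observing $(X,\UU)$ is equivalent to observing $X$ and $Y=(\nu_0\gamma)^{-1/2}X-\nu^{-1/2}\UU$. We have
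\begin{equation}\label{eq:Y}
dY_t=(\nu_0\gamma)^{-1/2}AX_t\,dt+dZ'_t,\qquad Z'=(\sqrt c\,\kappa\WW-\sigma\UU)/\sqrt\gamma ,
\end{equation}
where $Z'$ is a standard Wiener process independent of $X$.

Give $A$ the rotation-invariant prior on $\mathcal A_\theta$. Let $\rho_+$ and $\rho_-$ be distributed as the norms of the components of $X_T$ in the two eigenspaces. Their joint law does not depend on $A$. Let $O$ be an independent Haar orthogonal matrix. For a unit vector $\eta$ orthogonal to $e_1$ and $e_2$, put
\[
A_\eta=\theta(2e_1e_1^\top+2\eta\eta^\top-I),\qquad x=\rho_+e_1+\rho_-e_2 .
\]
Given $OA_\eta O^\top$, the vectors $Oe_1$ and $Oe_2$ are independent and uniform on the unit spheres of its two eigenspaces. Thus, for every $\eta$, the pair $(OA_\eta O^\top,Ox)$ has the law of $(A,X_T)$ under the prior.

It therefore suffices to bound the average error probability over finitely many $\eta$, conditionally on $(O,x)$. Under this conditioning, \eqref{eq:bridge} shows that the law of $X$ does not depend on $\eta$. Moreover, $\Delta=A_\eta-A_{\eta'}$ satisfies $\Delta x=0$. By \eqref{eq:Y}, the divergence between the two conditional laws of $(X,Y)$ is
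\[
\frac1{2\nu_0\gamma}\int_0^T\E\|\Delta O^\top\xi_t\|^2dt\le\frac{T\|\Delta\|_F^2}{4\nu_0\theta}.
\]

Take $\theta=a$ and $\eta_z=\sqrt{1-\epsilon^2}\,e_3+\epsilon z$ for $z\in\mathcal Z$, where $\epsilon\le1/2$. We have $\|\Delta\|^2=4a^2(1-\langle\eta,\eta'\rangle^2)$ and $\|\Delta\|_F^2=2\|\Delta\|^2$. For distinct members of this family, these give $\|\Delta\|\ge a\epsilon/2$ and $\|\Delta\|_F^2\le32a^2\epsilon^2$. With
\[
\epsilon^2=\min\Big\{\frac14,\ \frac{\nu_0\pd}{504\,aT}\Big\},
\]
all divergences are at most $\pd/63$. Hence the error is at least $a\epsilon/4$ with probability at least $\delta$ under the prior, and so for some $A\in\mathcal A_a$.

\subsubsection{Proof of (iii)}
The matrix $A^0=[\int_0^TdX_t\,X_t^\top]V^{-1}$ is a function of $X$ alone. Apply the construction above with $\eta=e_3$ and $\eta'=e_4$, using the same $(O,x,\xi)$ for both. The two state paths coincide, while the two drift matrices are $2\theta$ apart. So $A^0$ is at distance at least $\theta$ from one of them. It follows that $\PP(\|A^0-A\|\ge\theta)\ge1/2$ under the prior, and hence for some $A\in\mathcal A_\theta$.

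In the present setting, \eqref{eq:split} reads $\widehat A_T-A=\nu(A^0-A)+\Xi$, where $\Xi$ is centered Gaussian given $X$. For any matrix $M$, at least one of $\|M+\Xi\|$ and $\|M-\Xi\|$ is no smaller than $\|M\|$. By symmetry, $\|\widehat A_T-A\|\ge\nu\|A^0-A\|$ with conditional probability at least $1/2$. This proves (iii). \hfill$\blacksquare$

\end{document}
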